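# The Exact Price of Batches and Delays in High-Dimensional Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much reward is lost when experiments must be chosen before earlier ones have returned? Existing answers for Gaussian processes compare regret rates, and these are uninformative when the budget $T$ is comparable to the dimension $d$. We determine the Bayes-optimal value in this regime, including its leading constant, for every pattern of batches and delays. For squared exponential and dot-product kernels, with exact observations and $T=O(d)$, the value is given by a deterministic variational formula. A cyclic block-coordinate method attains it, and no adaptive algorithm does better. For the squared exponential kernel and $T\le d$, observation noise only rescales the value. The price of parallelism is then the same at every noise level: $M$ optimally sized batches are worth a fraction $\theta_M$ of the sequential budget, where $\theta_0=0$ and $\theta_M=\exp(\theta_{M-1}-1)$.

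**Keywords:** Gaussian process, batch, delayed feedback, Bayes-optimal policy, high dimension

## 1. Introduction

Running experiments in parallel saves time, but each experiment is chosen with less information. Desautels, Krause and Burdick (2014) described this loss through a *feedback mapping*, which records the observations available at each decision. They showed that, after an initialization, the regret bound of their algorithm GP-BUCB is within a constant factor of the bound for sequential GP-UCB.

That comparison leaves two questions open. First, it relates two upper bounds, whereas an experimenter needs to compare the best parallel algorithm with the best sequential one. Second, it requires the information gain $\gamma_T$ to be much smaller than $T$. When $T=O(d)$, the information gain is proportional to $T$. Such budgets are common: Tang et al. (2026), for instance, run batch experiments with 3000 evaluations in 256 dimensions.

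We answer both questions by solving the Bayesian decision problem to leading order. The contributions are as follows.

- We give a formula for the optimal value under an arbitrary feedback mapping. The upper bound covers all algorithms, with no restriction on continuity or computation. To our knowledge, the formula is new even for sequential feedback.
- We give an algorithm, GP-CBA, that attains the formula using finite differences and vector updates.
- For the squared exponential kernel and $T\le d$, we show that noise multiplies the optimal value by a constant that does not depend on the feedback mapping.
- In the same regime, we compute the cost of any batch schedule and characterize when parallelism is free. Without noise, we also obtain the optimal cumulative reward.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the two main theorems. Section 5 derives their consequences, and Section 6 concludes. The longer proofs are in the appendices.

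## 2. Related Work

### 2.1 Parallel Selection

Regret bounds for parallel Gaussian process (GP) optimization were proved by Contal et al. (2013), Desautels et al. (2014) and Kandasamy et al. (2018). Takeno and Iwazaki (2026) remove the multiplicative dependence on the batch size without an initialization. Li and Scarlett (2022) and Ma et al. (2026) give upper and lower bounds for a limited number of batches. These results concern rates as $T$ grows with the dimension fixed. The parallel knowledge gradient (Wu and Frazier, 2016) is Bayes-optimal when one batch remains.

### 2.2 Optimization in High Dimension

Wu et al. (2023) analyze local Bayesian optimization through the smallest posterior variance of the gradient that a design can achieve. Our noise constant comes from the same design problem. Benning and Döring (2024) choose step lengths by maximizing a conditional mean given the current value and gradient, and each step of our recursion (7) has that form. Benning and Döring (2026) show that any fixed gradient span algorithm makes asymptotically deterministic progress. These works analyze given algorithms and do not identify the optimum over all of them.

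### 2.3 Spin Glasses and Random Tensors

A GP with a dot-product kernel is a spherical spin glass. Building a solution from orthogonal increments is due to Subag (2021), and incremental first-order methods were developed by Montanari (2019) and El Alaoui et al. (2021). GP-CBA adapts these ideas to partial, delayed gradients. Huang and Sellke (2022) determine the best value of Lipschitz algorithms in even models. Their threshold does not account for a budget of scalar observations or for delays.

Lemma 9 uses Gaussian smoothing and the PAC-Bayes inequality, following Aden-Ali's (2025) proof of a tensor bound of Latała (2006). We need a version for adaptive designs with a sharp leading constant.

## 3. Problem Setting and Background

### 3.1 The Problem: Optimization Under a Feedback Mapping

A feedback mapping is a nondecreasing integer function with $0\le \mathrm{fb}[t]\le t-1$. In round $t\le T$, an algorithm chooses $x_t\in D$ as a measurable function of a random seed and $y_1,\dots,y_{\mathrm{fb}[t]}$. Here $y_t=f(x_t)+\sigma\varepsilon_t$, with independent standard normal $\varepsilon_t$. Sequential selection is $\mathrm{fb}[t]=t-1$, and a delay of $B$ is $\mathrm{fb}[t]=(t-B)_+$. With batches, $\mathrm{fb}[t]$ is the end of the previous batch.

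Once all observations have arrived, the algorithm recommends $\hat x\in D$. We study

$$\mathrm{OPT}_\sigma(\mathrm{fb})=\sup_{\text{algorithms}}\mathbb E f(\hat x).$$

On a compact domain, this is equivalent to minimizing Bayesian simple regret.

### 3.2 The Priors

The function $f$ is a centered GP with kernel $k$. Each of our two cases comes with an interval $I$ and a nondecreasing function $\tau$ on it.

- **Case 1.** $D=\mathbb R^d$ and $k(x,x')=e^{-|x-x'|^2/2}$. Set $I=(-\infty,0]$ and $\tau(q)=e^q$. Other length scales are equivalent by rescaling.
- **Case 2.** $D$ is the unit ball and $k(x,x')=\xi(\langle x,x'\rangle)$, where $\xi(q)=\sum_p a_pq^p$ is entire and nonconstant, with $a_p\ge0$. Set $I=[0,1]$ and $\tau=\xi'$.

Let $H$ be the reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. For a dot-product kernel, each $g\in H$ has the form $g(x)=\sum_p\sqrt{a_p}\langle g^{(p)},x^{\otimes p}\rangle$, with symmetric tensors $g^{(p)}$ and $\|g\|^2=\sum_p\|g^{(p)}\|^2$. Tensor norms are Hilbert–Schmidt norms. Differentiating the kernel gives

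$$\langle\partial_uk_x,\partial_{u'}k_{x'}\rangle=\xi'(\langle x,x'\rangle)\langle u,u'\rangle+\xi''(\langle x,x'\rangle)\langle u,x'\rangle\langle u',x\rangle.\tag{1}$$

In Case 1, for any center $c$, the map

$$g\longmapsto\big(z\mapsto e^{|z|^2/2}g(c+z)\big)\tag{2}$$

is an isometry onto the space with $\xi=\exp$. It sends $f$ to the GP with that kernel.

### 3.3 The Posterior Mean

Apply Gram–Schmidt to the vectors $(k_{x_t},\sigma e_t)\in H\oplus\mathbb R^T$, and let $A_t$ be the $H$-component of the $t$th output. The posterior mean is

$$\mu_s=\sum_{t\le s}\zeta_tA_t,$$

where $\zeta_t$ is the standardized prediction error of $y_t$. If an observation is redundant, set $A_t=0$ and let $\zeta_t$ be a fresh normal variable.

Let $\mathcal F_s$ be generated by the seed and $\zeta_1,\dots,\zeta_s$. Then $\zeta_t$ is standard normal given $\mathcal F_{t-1}$. Since $A_t$ depends only on $x_1,\dots,x_t$, it is $\mathcal F_{\mathrm{fb}[t]}$-measurable. This is the property that lets GP-BUCB compute variances for pending experiments. Bessel's inequality gives

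$$\sum_t\langle A_t,g\rangle^2\le\|g\|^2,\qquad\Big\|\sum_tc_tA_t\Big\|^2\le\sum_tc_t^2.\tag{3}$$

## 4. The GP-CBA Algorithm and the Optimal Value

A *schedule* is a sequence $q_0\le\dots\le q_T$ in $I$. Write $\Delta q_t=q_t-q_{t-1}$. Put $\tau_t=\tau(q_{\mathrm{fb}[t]})$ for $t\ge1$ and $\tau_t=0$ for $t\le0$. Define

$$V(\mathrm{fb},q)=\sum_{t=1}^T\sqrt{\Delta q_t\,(\tau_t-\tau_{t-d})},\qquad V(\mathrm{fb})=\sup_qV(\mathrm{fb},q).\tag{4}$$

Since $\tau_t\le\tau(q_{t-1})$, every schedule satisfies

$$\sum_t\Delta q_t\,\tau_t\le\int_I\tau<\infty.\tag{5}$$

### 4.1 GP-CBA: An Overview

Suppose a point moves in mutually orthogonal steps of squared lengths $\Delta q_t$. The derivatives transverse to its path then evolve as independent Brownian motions with clock $\tau(q)$. If coordinates are measured cyclically, round $t$ revisits the coordinate of round $t-d$ and learns an increment of variance $\tau_t-\tau_{t-d}$. Formula (4) is the reward for stepping along these increments.

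*Gaussian process Cyclic Block Ascent* (GP-CBA) does this in blocks. Partition the coordinates into intervals, called groups, and assign round $t$ to coordinate $t$ modulo $d$. A *slot* is one pass through one group. Assume there are $J<d$ slots, and use the following notation.

- Slot $j$ consists of the $b_j$ rounds in $(s_{j-1},s_j]$, and $j^-$ is the previous slot of the same group.
- $\pi(j)=\max\{i:s_i\le\mathrm{fb}[s_{j-1}+1]\}$ is the last slot fully observed when slot $j$ begins.
- $\mathrm{fb}'[t]=s_{\pi(j)}$ for $t$ in slot $j$. Under $\mathrm{fb}'$, the difference $\tau_t-\tau_{t-d}$ is a constant $w_j$ on slot $j$.
- $\delta_j^2=q_{s_j}-q_{s_{j-1}}$.

Reserve the last $J+1$ coordinates of each group, or all of them if there are fewer. Let $R_j$ be the span of the unreserved coordinates of slot $j$'s group. Call the slot *idle* if $b_j\le2J+1$, if $w_j=0$, or if the horizon cuts it short.

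> **Algorithm 1: GP-CBA** (Case 2, with $q_T<1$ and a small $h>0$)
>
> Set $m_0=\sqrt{q_0}\,u_0$, where $u_0$ is a reserved coordinate vector. For each slot $j$:
>
> 1. Query $m_{\pi(j)}$ and the points $m_{\pi(j)}+he_i$ with $e_i\in R_j$. Spare rounds repeat $m_{\pi(j)}$. Let $g_j\in R_j$ be the vector of difference quotients.
> 2. When the results arrive, let $\omega_j$ be the component of $g_j-g_{j^-}$ orthogonal to $u_0,\dots,u_{j-1}$, taking $g_{j^-}=0$ on a first visit.
> 3. Set $u_j=\omega_j/|\omega_j|$. In an idle slot, take an unused reserved coordinate vector instead.
> 4. Set $m_j=m_{j-1}+\delta_ju_j$.
>
> Recommend $m_J$.

In Case 1, apply the algorithm to $e^{|x|^2/2}f(x)$ with the schedule $q-q_0$.

**Proposition 1** *Let $\sigma=0$. Let $b_*$ be the length of the last slot if it is cut short, and zero otherwise. There is a constant $C$, depending only on the kernel, such that*

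$$\lim_{h\to0}\mathbb Ef(m_J)\ge V(\mathrm{fb}',q)-C\big(J^{3/2}+\sqrt{b_*}\big).$$

**Proof** Consider Case 2 with exact derivatives. A non-idle slot observes the functionals

$$\ell_{j,u}=\partial_uk_{m_{\pi(j)}}-\partial_uk_{m_{\pi(j^-)}},\qquad u\in R_j\cap\{u_0,\dots,u_{j-1}\}^\perp,$$

with the second term absent on a first visit. This subspace has dimension $n_j\ge b_j-2J$.

Each such $u$ is orthogonal to $m_0,\dots,m_{j-1}$, so the second term of (1) vanishes in the following computations. Also, $\langle m_i,m_l\rangle=q_{s_{\min(i,l)}}$. It follows that $\ell_{j,u}$ is orthogonal to the functionals of earlier slots. For a different group, $\langle u,u'\rangle=0$. For the same group, the two terms of $\ell_{j,u}$ cancel. Furthermore,

$$\langle\ell_{j,u},\ell_{j,u'}\rangle=w_j\langle u,u'\rangle,\qquad\langle\ell_{j,u},k_{m_J}\rangle=w_j\langle u,m_J\rangle.$$

Given the earlier $\omega$'s, the vector $\omega_j$ is therefore isotropic Gaussian with variance $w_j$ in $n_j$ dimensions. Summing over non-idle slots,

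$$\mathbb E[f(m_J)\mid\omega]=\sum_j\langle\omega_j,m_J\rangle=\sum_j\delta_j|\omega_j|.$$

We have $\mathbb E|\omega_j|\ge\sqrt{w_j(n_j-1)}$. By Cauchy–Schwarz, slot $j$ contributes at most $\delta_j\sqrt{w_jb_j}$ to $V(\mathrm{fb}',q)$. Since $\delta_j^2w_j\le C$ by (5), the stated bound follows.

In Case 1 we may assume $q_T=0$. Shifting the schedule multiplies each $w_j$ by $e^{-q_0}$, and the factor $e^{-|m_J|^2/2}=e^{q_0/2}$ cancels the effect.

Finally, $\omega_j\ne0$ almost surely in non-idle slots, so the iterates converge to their exact versions as $h\to0$. They lie in a fixed ball, and dominated convergence applies. ∎

### 4.2 General Formula

**Theorem 2** *Fix a kernel from Case 1 or Case 2 and a constant $\alpha$. As $T\to\infty$, uniformly over $d\ge T/\alpha$ and over all feedback mappings,*

$$\mathrm{OPT}_0(\mathrm{fb})=V(\mathrm{fb})+o(\sqrt T)=(1+o(1))\,V(\mathrm{fb}).$$

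*GP-CBA attains this value. The upper bound also holds for every $\sigma>0$.*

**Proof** See Appendix A. ∎

The two forms agree because $V\ge c\sqrt{\min(T,d)}$, as one sees by increasing $q$ linearly over the first $\min(T,d)$ rounds.

The upper bound assigns a schedule to every point that an arbitrary algorithm might recommend. The posterior mean and the pending experiments depend strongly on only a few directions, and $q_t$ is the squared length of the point's projection on them. A martingale inequality bounds the reward in terms of the gradient variance that the data explain. Singular value interlacing then shows that no design explains more of this variance than cyclic measurement.

As a check, take $\xi(q)=q^2$ and $M$ batches of size $d$. Formula (4) gives $\sqrt{2d}\cos(\pi/(M+2))$, the value of the Lanczos method after $M$ matrix-vector products.

### 4.3 Noisy Observations

In Case 1, noisy observations at $z_1,\dots,z_\ell$ reduce the total variance of $\nabla f(0)$ by

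$$\mathcal E(z)=\operatorname{tr}S^\top(K+\sigma^2\mathrm{Id})^{-1}S,$$

where $K$ is the kernel matrix and $S$ has rows $e^{-|z_t|^2/2}z_t$. Define

$$\rho(\sigma)=\sup_{\ell\ge1}\ \sup_{z_1,\dots,z_\ell\in\mathbb R^\ell}\mathcal E(z)/\ell,\qquad\rho(0)=1.$$

This constant involves no adaptivity and depends only on $\sigma$.

**Theorem 3** *In Case 1, fix $\sigma>0$. As $T\to\infty$, uniformly over $d\ge T$ and over all feedback mappings,*

$$\mathrm{OPT}_\sigma(\mathrm{fb})=\big(\sqrt{\rho(\sigma)}+o(1)\big)V(\mathrm{fb}).$$

*Moreover,*

$$\max_{s>0}\frac{s}{(1+\sigma^2)e^s-1}\le\rho(\sigma)\le\frac1{1+e\sigma^2}.\tag{6}$$

**Proof** See Appendix B. ∎

The ratio of the bounds in (6) tends to one as $\sigma\to0$ and as $\sigma\to\infty$. We do not have a closed form for $\rho$, but it cancels whenever two feedback mappings are compared.

## 5. The Cost of Parallelism

Throughout this section, consider Case 1 with $T\le d$ and a fixed $\sigma\ge0$.

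### 5.1 Batches

**Corollary 4** *For batch sizes $B_1,\dots,B_M$, define $v_0=0$ and*

$$v_j=\max_{\delta\ge0}e^{-\delta^2/2}\big(v_{j-1}+\delta\sqrt{B_j}\big).\tag{7}$$

*Up to a factor $1+o(1)$, the optimal value is $\sqrt\rho\,v_M$. For fixed $M$ and the best batch sizes, it is $\sqrt{\rho\,\theta_MT}$, where $\theta_0=0$ and $\theta_M=e^{\theta_{M-1}-1}$. For sequential feedback, it is $\sqrt{\rho T}$.*

**Proof** Here $\tau_{t-d}=0$. Equal increments are best within a batch, so

$$V=\max_\delta\sum_j\delta_j\sqrt{B_j}\,\exp\Big(-\tfrac12\sum_{l\ge j}\delta_l^2\Big)=v_M.$$

Optimizing the sizes by Cauchy–Schwarz gives, up to rounding, $V^2/T=\max_\delta\sum_j\delta_j^2\exp(-\sum_{l\ge j}\delta_l^2)$. This maximum satisfies $\theta_M=\max_{a\ge0}e^{-a}(\theta_{M-1}+a)=e^{\theta_{M-1}-1}$.

A sequential algorithm can imitate any batch algorithm, and $\theta_M\to1$. In the other direction, (5) gives $V\le\sqrt T$. ∎

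Thus $V^2/T$ is the fraction of the budget that the best sequential algorithm needs to match the best parallel one. We call it the *efficiency*. Expanding the recursion gives $1-\theta_M\sim2/M$.

| Number of batches | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Equal sizes | 0.37 | 0.52 | 0.61 | 0.71 | 0.82 |
| Best sizes | 0.37 | 0.53 | 0.63 | 0.73 | 0.84 |

Table 1: Limiting efficiency, at every noise level.

### 5.2 When Parallelism Is Free

**Corollary 5** *The efficiency of a sequence of feedback mappings tends to one if and only if $\max_t(t-\mathrm{fb}[t])=o(T)$.*

**Proof** Sufficiency follows from Lemma 8 in Appendix A.

For necessity, suppose $t-\mathrm{fb}[t]\ge cT$ for some $t$. Improve the feedback so that $(\mathrm{fb}[t],t]$ is one batch and all other batches are singletons. Since $e^{-\delta^2}(1+\delta^2)\le1$, Cauchy–Schwarz in (7) gives $v_j^2\le v_{j-1}^2+B_j$, strictly when $B_j>0$. The deficit is continuous and homogeneous of degree one in $(v_{j-1}^2,B_j)$. By compactness, it is at least $c'T$ for the large batch, with $c'>0$. Hence $v_M^2\le(1-c')T$. ∎

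### 5.3 Cumulative Reward

Recursion (7) runs forward in time, so the same steps are optimal for all horizons. Without noise, this also settles the cumulative objective of Desautels et al. (2014).

**Corollary 6** *For $\sigma=0$ and any batch sizes,*

$$\sup_{\text{algorithms}}\mathbb E\sum_{t=1}^Tf(x_t)=\sum_jB_jv_{j-1}+o(T^{3/2}).$$

*For sequential feedback, this equals $(\frac23+o(1))T^{3/2}$.*

**Proof** See Appendix C. ∎

## 6. Conclusions

For budgets up to a constant multiple of the dimension, one formula gives the optimal noise-free value under sequential, batched and delayed feedback. For the squared exponential kernel and $T\le d$, the cost of parallelism is explicit and does not depend on the noise.

The results are asymptotic, and we give no rate for the error terms. We have not determined the exact value for noisy observations with $T>d$, for noisy cumulative reward, or for Matérn kernels. We also do not know whether the lower bound in (6) is an equality.

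## Appendix A. Proof of Theorem 2

### A.1 Properties of the Formula

Let $\mathcal T_s=\{t\ge1:s-d<t\le s\}$ and $\Gamma_s(q)=\sum_{t\in\mathcal T_s}\tau_t$. Then $\Delta\Gamma_t=\tau_t-\tau_{t-d}$.

**Lemma 7** *Let $q$ be a schedule with $q_T-q_0\le R^2$. Let $0=G_0\le\dots\le G_T$ have increments at most $L$. Extend both sequences past $T$ by their last values. Suppose that, for an integer $b\ge0$ and some $\eta\ge0$,*

$$G_{s-b}\le\eta+\sum_{t\in\mathcal T_s}\tau(q_{\mathrm{fb}[t]+b})\qquad(b\le s\le T).$$

*Then $\sum_t\sqrt{\Delta q_t\Delta G_t}\le V(\mathrm{fb})+R\sqrt{\eta+2bL}$.*

**Proof** Replace $G$ by $(G-\eta-2bL)_+$. By subadditivity of the square root and Cauchy–Schwarz, the sum decreases by at most $R\sqrt{\eta+2bL}$. The new sequence vanishes up to time $2b$. Now replace $(q_s,G_s)$ by $(q_{s+b},G_{s+b})$. The sum is unchanged, and we have $G_s\le\Gamma_s(q)$ for all $s$.

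Join the points $(G_t,q_t)$ by segments. Let $Q(g)$ be the greatest height of this curve above $g$, with $Q(g)=q_T$ for $g\ge G_T$. Define $q'_s=Q(\Gamma_s(q'))$ recursively, which is possible because $\Gamma_s$ uses only earlier entries.

By induction, $q'$ and $\Gamma(q')$ are nondecreasing, $\Gamma_s(q')\ge G_s$, and $q'_s\ge q_s$. Applying Cauchy–Schwarz on each interval $[\Gamma_{s-1}(q'),\Gamma_s(q')]$ gives

$$V(\mathrm{fb},q')\ge\int_0^{G_T}\sqrt{Q'(g)}\,dg=\sum_t\sqrt{\Delta q_t\Delta G_t}.\qquad∎$$

**Lemma 8** *If $\mathrm{fb}[t-b]\le\mathrm{fb}'[t]+b$ for $b<t\le T$, then for every $R\ge1$,*

$$V(\mathrm{fb})\le V(\mathrm{fb}')+e^{-R^2/2}\sqrt T+CR\sqrt b,$$

*where $C$ depends only on the kernel.*

**Proof** Given $q$, let $G=\Gamma(q)$, computed with $\mathrm{fb}$, and let $\tilde q=\max(q,-R^2)$. Replace $q$ by $\tilde q$ in $\sum_t\sqrt{\Delta q_t\Delta G_t}$. In Case 2 nothing changes. In Case 1, the argument for (5) bounds the loss by $(T\int_{-\infty}^{-R^2}e^q\,dq)^{1/2}$. The pair $(\tilde q,G)$ satisfies Lemma 7 for $\mathrm{fb}'$, with $\eta=0$ and $L=\sup_I\tau$. ∎

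### A.2 Lower Bound

Use groups of size $b=\lceil\epsilon T\rceil$, the last possibly shorter. There are at most $1/\epsilon+\alpha+1$ slots, and the mapping $\mathrm{fb}'$ of Section 4.1 satisfies the hypothesis of Lemma 8. Proposition 1 gives

$$\mathrm{OPT}_0(\mathrm{fb})\ge V(\mathrm{fb})-\big(e^{-R^2/2}+CR\sqrt\epsilon+o(1)\big)\sqrt T.$$

Let $T\to\infty$, then $\epsilon\to0$, then $R\to\infty$.

### A.3 The Reward From One Block

**Lemma 9** *Fix a dot-product kernel as in Case 2 and constants $R,n,\delta>0$. Let $r<s\le T$. Suppose the $A_t$, $r<t\le s$, are predictable and satisfy (3). Let $E$ be an $\mathcal F_r$-measurable subspace of dimension at most $n$. With probability $1-o(1)$ as $T\to\infty$, every $|x|\le R$ satisfies*

$$\sum_{r<t\le s}\zeta_tA_t(x)\le\operatorname{dist}(x,E)\sqrt{g(x)}+\delta\sqrt T,\qquad g(x)=\sum_{r<t\le s}|\nabla A_t(x)|^2.$$

*The $o(1)$ is uniform in $d$, $r$, $s$ and the algorithm.*

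**Proof** With probability $1-o(1)$, we have $\sum_t\zeta_t^2\le2T$. On this event, (1) and (3) show that deleting all degrees above a large constant changes both sides by an arbitrarily small multiple of $\sqrt T$. We may therefore assume that the degrees are bounded. Then $\|\nabla^iA_t(x)\|\le C$ for all $i$ and all $|x|\le R$.

Put $\beta=\sqrt T$ and $\tilde A_t=\exp(-\frac1{2\beta}\sum_i\partial_i^2)A_t$. If $Y\sim\mathcal N(x,\beta^{-1}\mathrm{Id})$, then $\mathbb E_Y\nabla^i\tilde A_t(Y)=\nabla^iA_t(x)$. The Hermite expansion gives

$$\sum_t\mathbb E_Y\tilde A_t(Y)^2=\sum_t\sum_{i\ge0}\frac{\|\nabla^iA_t(x)\|^2}{i!\,\beta^i}\le C+\frac{g(x)}{\sqrt T}.$$

Here (3) bounds the terms with $i=0$, and the terms with $i\ge2$ total at most $CT/\beta^2$.

Fix $\kappa>0$ and an $\mathcal F_r$-measurable point $c$. For each $y$, the variable

$$Z(y)=\exp\Big(\kappa\sum_t\zeta_t\tilde A_t(y)-\frac{\kappa^2}2\sum_t\tilde A_t(y)^2\Big)$$

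has conditional mean one given $\mathcal F_r$. With probability at least $1-1/T$, its average over $\mathcal N(c,\beta^{-1}\mathrm{Id})$ is therefore at most $T$. On that event, the Donsker–Varadhan inequality gives $\mathbb E_Y\log Z(Y)\le\log T+\beta|x-c|^2/2$ for all $x$ simultaneously. Hence

$$\frac1{\sqrt T}\sum_t\zeta_tA_t(x)\le\frac\kappa2\,\frac{g(x)}T+\frac{|x-c|^2}{2\kappa}+o(1).$$

Take a union bound over $c$ in a fine net of the radius-$R$ ball of $E$, and over a finite set of $\kappa$. Both sets have size independent of $T$ and $d$. Because $g(x)/T$ and $|x-c|$ are bounded, the set of $\kappa$ can be chosen so that the minimum of the right side is uniformly as close as desired to $|x-c|\sqrt{g(x)/T}$. ∎

### A.4 Upper Bound

Fix $\epsilon\in(0,1)$ and integers $N,n$. In this subsection, let $s_j=\lfloor jT/N\rfloor$ and $b=\lceil T/N\rceil$. Write $\mu^j=\mu_{s_j}-\mu_{s_{j-1}}$, with $\mu^0=0$. With probability $1-o(1)$, the sum of $\zeta_t^2$ over each block is at most $2T/N$. Then $\|\mu^j\|^2\le2T/N$ and $\|\mu_s\|^2\le2T$.

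**Step 1: reduction to a ball.** In Case 2, set $j_0=0$, $c=0$ and $R=1$.

In Case 1, define $R$ by $e^{-R^2/2}=\epsilon^2/4$. Suppose the set $\{\mu_{s_j}>\epsilon\sqrt T\}$ contains $\ell$ points at mutual distances at least $R$. Summing $\mu_{s_j}$ over them gives

$$\ell\epsilon\sqrt T\le\sqrt{2T}\,\big(\ell+\ell^2e^{-R^2/2}\big)^{1/2},$$

so $\ell\le4/\epsilon^2$. Greedy selection among rational points thus covers this set by at most $4/\epsilon^2$ closed balls of radius $R$, with $\mathcal F_{s_j}$-measurable centers.

It suffices to consider $x$ with $\mu_T(x)>\epsilon\sqrt T$. Let $j_0$ be the first index with $\mu_{s_{j_0}}(x)>\epsilon\sqrt T$. Then

$$\mu_{s_{j_0}}(x)\le\epsilon\sqrt T+\sqrt{2T/N},\tag{8}$$

and $x$ is within $R$ of one of the centers $c$ chosen at that time.

The number of pairs $(j_0,c)$ is bounded, so we treat one pair at a time and take a union bound. Apply (2) to all functions. In both cases we now have a dot-product kernel and a point $z=x-c$ with $|z|\le R$. Constants $C$ below depend only on the kernel and $R$.

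**Step 2: the important directions.** For $g\in H$, define a positive semidefinite matrix by

$$u^\top\Sigma(g)u=\sum_{p\ge1}\|g^{(p)}(u,\cdot)\|^2.$$

Its trace is at most $\|g\|^2$. Differentiating along a segment, and using $\sum_pa_pp^4R^{2p}<\infty$, gives

$$|g(z)-g(m)|^2+|\nabla g(z)-\nabla g(m)|^2\le C\,(z-m)^\top\Sigma(g)(z-m)\tag{9}$$

whenever $|z|,|m|\le R$. For $j\ge j_0$, let

$$\Sigma_j=\Sigma(\mu^j)+\sum_{t:\,\mathrm{fb}[t]\le s_j}\Sigma(A_t).$$

This matrix includes the pending experiments, yet it is $\mathcal F_{s_j}$-measurable. Its trace is at most $3T$.

Let $E_j$ be spanned by the top $n$ eigenvectors of each of $\Sigma_{j_0},\dots,\Sigma_j$. Then $u^\top\Sigma_ju\le3T|u|^2/n$ for $u\perp E_j$. Let $m_j$ be the projection of $z$ on $E_j$. By (9),

$$|\mu^j(z)-\mu^j(m_j)|^2+\sum_{t:\,\mathrm{fb}[t]\le s_j}|\nabla A_t(z)-\nabla A_t(m_j)|^2\le CT/n.\tag{10}$$

**Step 3: the reward.** Set $G_s=\sum_{t\le s}|\nabla A_t(z)|^2$. By (1), its increments are at most $L=\xi'(R^2)+R^2\xi''(R^2)$.

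For $j>j_0$, apply Lemma 9 to block $j$, with subspace $E_{j-1}$ and $\delta=n^{-1/2}$, and evaluate at $m_j$. Since $\operatorname{dist}(m_j,E_{j-1})^2=|m_j|^2-|m_{j-1}|^2$, inequality (10) yields

$$\mu^j(z)\le\sqrt{(|m_j|^2-|m_{j-1}|^2)(G_{s_j}-G_{s_{j-1}})}+C\sqrt{T/n}.$$

Set $q_{s_j}=|m_j|^2$ for $j\ge j_0$, and keep $q$ constant before $s_{j_0}$. Within each later block, make the increments of $q$ proportional to those of $G$. If $G$ is constant on a block, use any monotone interpolation. Then

$$\sum_{j>j_0}\mu^j(z)\le\sum_t\sqrt{\Delta q_t\Delta G_t}+CN\sqrt{T/n}.\tag{11}$$

**Step 4: the information constraint.** Let $j(t)$ be the least $j\ge j_0$ with $s_j\ge\mathrm{fb}[t]$. Then $|m_{j(t)}|^2\le q_{\mathrm{fb}[t]+b}$.

Let $W_r(y)$ be the matrix with rows $\nabla A_t(y)$, $t\le r$, and write $\mathrm{sv}_i$ for the $i$th largest singular value. By (1) and (3),

$$\mathrm{sv}_1(W_r(y))^2\le L,\qquad\mathrm{sv}_2(W_r(y))^2\le\xi'(|y|^2)\qquad(|y|\le R).$$

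By (10), $\|W_r(z)-W_r(m_{j(r)})\|_{\mathrm{HS}}^2\le CT/n$. With $i_0=\lceil T/\sqrt n\rceil$, Weyl's inequality gives

$$\mathrm{sv}_{i_0+1}(W_r(z))^2\le\xi'(|m_{j(r)}|^2)+Cn^{-1/4}.$$

Deleting the last $i$ rows shows that $\mathrm{sv}_{i_0+1+i}(W_s(z))\le\mathrm{sv}_{i_0+1}(W_{s-i}(z))$. The matrix $W_s(z)$ has rank at most $\min(s,d)$, and $G_s$ is the sum of its squared singular values. Bounding the first $i_0$ of these by $L$, we obtain

$$G_s\le\sum_{t\in\mathcal T_s}\xi'(q_{\mathrm{fb}[t]+b})+\eta,\qquad\eta=C(Tn^{-1/4}+1).\tag{12}$$

**Step 5: conclusion.** In Case 1, undoing (2) multiplies (11) by $e^{-|z|^2/2}$. Absorb this factor by replacing $q$ with $q-|z|^2$ and $G$ with $e^{-|z|^2}G$. In both cases, $q$ is now a schedule in $I$, and (12) holds with $\tau$ in place of $\xi'$.

Lemma 7, (8) and (11) show that, with probability $1-o(1)$,

$$\sup_{x\in D}\mu_T(x)\le V(\mathrm{fb})+\big(\epsilon+CN^{-1/2}+CNn^{-1/8}+o(1)\big)\sqrt T.$$

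We always have $\sup_D\mu_T\le C|\zeta|$, so the exceptional event contributes $o(\sqrt T)$ in expectation. Finally, $\mathbb Ef(\hat x)=\mathbb E\mu_T(\hat x)$. Let $T\to\infty$, $n\to\infty$, $N\to\infty$ and $\epsilon\to0$, in that order. ∎

## Appendix B. Proof of Theorem 3

### B.1 Upper Bound

We keep the construction of Appendix A.4 and strengthen Step 4. Add to $\Sigma_j$ the matrices $(x_t-c)(x_t-c)^\top$ for all $t$ with $\mathrm{fb}[t]\le s_j$ and $|x_t-c|\le R'$. The constant $R'$ is chosen below, before $n$. The trace remains at most $C'T$, where $C'$ may depend on $R'$.

The vectors $m_{j_0},\,m_{j_0+1}-m_{j_0},\dots,m_N-m_{N-1},\,z-m_N$ are orthogonal. Let $U$ be their span, and let $U_j$ be the span of those that sum to $m_j$. Let $\Psi$ be the isometry $u\mapsto\partial_uk_x$ from $U^\perp$ into the original space $H$.

For $\psi_1,\dots,\psi_s\in H$, let $P$ project onto the span of the vectors $(\psi_t,\sigma e_t)$. With $S_t=\Psi^*\psi_t$ and Gram matrix $K$, define

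$$\mathcal G(\psi)=\|P\Psi\|_{\mathrm{HS}}^2=\max_{a_t\in U^\perp}\Big\{2\sum_t\langle a_t,S_t\rangle-\sum_{t,t'}\langle a_t,a_{t'}\rangle(K+\sigma^2\mathrm{Id})_{tt'}\Big\}.\tag{13}$$

Since $z\in U$, derivatives along $U^\perp$ are only rescaled by (2). Hence

$$e^{-|z|^2}G_s\le\mathcal G(k_{x_1},\dots,k_{x_s})+L(N+2).$$

The operator with columns $(\psi_t,\sigma e_t)$ has least singular value at least $\sigma$. For two families, it follows that $\|P-P'\|_{\mathrm{HS}}^2=2\|(\mathrm{Id}-P')P\|_{\mathrm{HS}}^2\le2\sigma^{-2}\sum_t\|\psi_t-\psi_t'\|^2$. As $P-P'$ has rank at most $2T$,

$$|\mathcal G(\psi)-\mathcal G(\psi')|\le\frac2\sigma\Big(T\sum_t\|\psi_t-\psi'_t\|^2\Big)^{1/2}.\tag{14}$$

**Removing distant queries.** For $p\ge1$, let $\Pi_p$ project onto the span of the derivatives of $k_x$ of order at most $p$. Applying $\Pi_p$ to every $\psi_t$ preserves $S$ and decreases $K$, so it cannot decrease $\mathcal G$. By (2), centered at $x$,

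$$\|\Pi_pk_y\|^2=\Pr\{\mathrm{Poisson}(|y-x|^2)\le p\}.$$

Fix $\delta\in(0,1/2)$. Choose $\lceil1/\delta\rceil$ values of $p$, so far apart that for each $y$ this probability lies in $(\delta,1-\delta)$ for at most one of them. For one of these values, at most $\delta T$ queries fall in that range.

Call a query *near* if its probability is at least $1-\delta$. Replace $\Pi_pk_{x_t}$ by $k_{x_t}$ for near queries and by zero for the rest. By (14), this changes $\mathcal G$ by at most $2\sqrt{2\delta}\,T/\sigma$. Near queries lie within a distance of $x$ that depends only on $\delta$. Let $R'$ be that distance plus $R$.

**Removing later directions.** Normalize each nonzero spanning vector of $U$ that is not in $U_j$. It is orthogonal to $E_j$. Its squared inner products with the near points $x_t-c$ having $j(t)\le j$ therefore sum to at most $C'T/n$.

Delete these components from each near query. Since $\|k_y-k_{y'}\|\le|y-y'|$, inequality (14) bounds the cost by $C'T\sqrt{N/n}/\sigma$. Now $x_t-c=p_t+z_t$, with $p_t\in U_{j(t)}$ and $z_t\perp U$.

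**Comparison with fixed designs.** Work in the kernel's Hilbert space on $U$. The projection of $k_z$ on the closed span of $\{k_p:p\in U_j\}$ is $e^{-|z-m_j|^2/2}k_{m_j}$. Let $h_j$ be the successive differences of these projections, starting from zero, and omit those that vanish. They are orthogonal, and

$$\sum_{i\le j}\|h_i\|^2=e^{|m_j|^2-|z|^2}.$$

Put $\gamma_{tj}=\langle k_{p_t},h_j\rangle/\|h_j\|^2$, which is zero for $j>j(t)$. Then

$$k(p_t,z)=\sum_j\|h_j\|^2\gamma_{tj},\qquad[k(p_t,p_{t'})]\succeq\sum_j\|h_j\|^2\,[\gamma_{tj}\gamma_{t'j}],$$

the second relation being Bessel's inequality.

In (13), we have $S_t=k(p_t,z)e^{-|z_t|^2/2}z_t$. The matrix $K+\sigma^2\mathrm{Id}$ is the entrywise product of $[k(p_t,p_{t'})]$ and $[k(z_t,z_{t'})]+\sigma^2\mathrm{Id}$. By the Schur product theorem, the expression in braces is at most

$$\sum_j\|h_j\|^2\Big\{2\sum_t\langle\gamma_{tj}a_t,e^{-|z_t|^2/2}z_t\rangle-\sum_{t,t'}\langle\gamma_{tj}a_t,\gamma_{t'j}a_{t'}\rangle\big(k(z_t,z_{t'})+\sigma^2\mathbf 1_{t=t'}\big)\Big\}.$$

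The $j$th brace is at most $\mathcal E$ of the design formed by the near points $z_t$ with $j(t)\ge j$. This is at most $\rho\cdot\#\{t\le s:j(t)\ge j\}$. Summing over $j$ gives

$$e^{-|z|^2}G_s\le\rho\sum_{t\le s}e^{|m_{j(t)}|^2-|z|^2}+\eta,$$

where $\eta/T$ vanishes as $T\to\infty$, $n\to\infty$ and $\delta\to0$ in turn.

Because $T\le d$, we have $\mathcal T_s=\{1,\dots,s\}$. Step 5, with Lemma 7 applied to $e^{-|z|^2}G/\rho$, gives $\mathrm{OPT}_\sigma\le\sqrt\rho\,V+o(\sqrt T)$.

### B.2 Lower Bound

Fix $\epsilon\in(0,\rho)$ and a design of $\ell$ points in $\mathbb R^\ell$ with $\mathcal E\ge(\rho-\epsilon)\ell$. Let $b$ be the least multiple of $\ell$ above $\epsilon T$. Use slots of length $b$, with $\pi(j)$, $\mathrm{fb}'$ and $\delta_j$ as in Section 4.1. Discard a final incomplete slot, and let $J$ count the others.

Since $T\le d$, the slots have disjoint coordinate spaces $R_j$ of dimension $b$. Place $b/\ell$ copies of the design in orthogonal subspaces of $R_j$, and call the resulting points $z_t$. Starting from $m_0=0$, query $m_{\pi(j)}+z_t$ in slot $j$.

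Retain only the *contrasts* $\sum_tc_ty_t$ with $\sum_tc_te^{-|z_t|^2/2}=0$. For $y\in R_j$, let $\nu_j(y)$ be the conditional mean of $f(m_{\pi(j)}+y)$ given these contrasts, computed with $m_{\pi(j)}$ held fixed. Set

$$\omega_j=\nabla\nu_j(0),\qquad u_j=\omega_j/|\omega_j|,\qquad m_j=m_{j-1}+\delta_ju_j.$$

The kernel factors over the spaces $R_j$. The $R_j$-factor of a contrast is orthogonal to $k_0$, which is the $R_j$-factor of every earlier query. Contrasts from different slots are therefore orthogonal, and

$$\mathbb E[f(m_J)\mid\text{contrasts}]=\sum_j\exp\Big(-\tfrac12\sum_{l>\pi(j),\,l\ne j}\delta_l^2\Big)\,\nu_j(\delta_ju_j).$$

We have $\nu_j=\sum_tc_tk_{z_t}$, where $c$ is a centered Gaussian contrast vector with covariance at most $\sigma^{-2}\mathrm{Id}$. Orthogonality of the copies gives $\sum_t\langle y,z_t\rangle^2\le C|y|^2$, with $C$ depending on the design. Expanding $e^{\langle y,z_t\rangle}$ to first order yields

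$$\sup_y\big|\nu_j(y)-e^{-|y|^2/2}\langle\omega_j,y\rangle\big|\le C\max_t|c_t|.$$

The right side has expectation $O(\sqrt{\log T})$.

Each copy explains variance at least $(\rho-\epsilon)\ell$ in its own gradient coordinates. Passing to contrasts removes one dimension of data and so loses at most one. Thus $\mathbb E|\omega_j|^2\ge(\rho-\epsilon)b-1$. The covariance of $\omega_j$ is at most the identity, so $\operatorname{Var}|\omega_j|\le1$ by the Gaussian Poincaré inequality. Using (5) for the discarded slot,

$$\mathbb Ef(m_J)\ge\sqrt{\rho-\epsilon}\;V(\mathrm{fb}',q)-\sqrt b-O(\sqrt{\log T}),$$

uniformly in $q$. Lemma 8 completes the argument as in Appendix A.2.

### B.3 Bounds on the Noise Constant

For $z_t=\sqrt s\,e_t$, the kernel matrix is $(1-e^{-s})\mathrm{Id}+e^{-s}\mathbf 1\mathbf 1^\top$. Hence $\mathcal E\ge(\ell-1)se^{-s}/(1-e^{-s}+\sigma^2)$. Letting $\ell\to\infty$ gives the lower bound in (6).

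For any design, $K\succeq SS^\top$, so $\mathcal E\le\sum_i\lambda_i/(\lambda_i+\sigma^2)$, where the $\lambda_i$ are the eigenvalues of $SS^\top$. Their sum is at most $\ell/e$, and Jensen's inequality gives the upper bound. ∎

## Appendix C. Proof of Corollary 6

A query in batch $j$ is a recommendation based on the first $j-1$ batches. Theorem 2 therefore bounds its expected reward by $v_{j-1}+o(\sqrt T)$, uniformly in $j$. Summing proves the upper bound.

For the lower bound, keep the batch ends on either side of each multiple of $\epsilon T$, together with $0$ and $T$. This leaves $O(1/\epsilon)$ merged batches. Each is an original batch or has length at most $\epsilon T$, so the merged mapping satisfies $\mathrm{fb}'\ge\mathrm{fb}-\epsilon T$.

Run GP-CBA with the merged batches as slots, using the maximizers in their recursion (7) as step lengths. Let $v'_i$ be the values of that recursion. Proposition 1, applied at the end of each slot, gives $\mathbb Ef(m_i)\ge v'_i-O_\epsilon(1)$. All queries in slot $i+1$ tend to $m_i$ as $h\to0$.

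Suppose round $t$ lies in original batch $j$ and merged batch $i+1$. Apply Lemma 8 at the horizon $\mathrm{fb}[t]$. At that horizon, the merged schedule has $i$ full batches and at most $\epsilon T$ further rounds. By (7), those rounds add at most $\sqrt{\epsilon T}$. Hence

$$v_{j-1}\le v'_i+\big(e^{-R^2/2}+CR\sqrt\epsilon+o(1)\big)\sqrt T.$$

Sum over $t$, and let $T\to\infty$, $\epsilon\to0$ and $R\to\infty$. For sequential feedback, $v_t\sim\sqrt t$ by Corollary 4. ∎

## References

I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

F. Benning and L. Döring. Random function descent. *NeurIPS*, 2024.

F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 27, 2026.

E. Contal, D. Buffoni, A. Robicquet, and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML PKDD*, 2013.

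T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15:4053–4103, 2014.

A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49(6), 2021.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*, 2018.

R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6):2315–2331, 2006.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

C. Ma, K. Chen, and J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

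E. Subag. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74(5), 2021.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

W.-T. Tang, M. Muthyala, and J. A. Paulson. Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780, 2026.

J. Wu and P. I. Frazier. The parallel knowledge gradient method for batch Bayesian optimization. *NeurIPS*, 2016.

K. Wu, K. Kim, R. Garnett, and J. R. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.
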